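\documentclass[10pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\snet}{\mathcal{S}}
\newcommand{\type}{\mathit{type}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{Choosing Bundles of Products in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the social network games of Simon and Apt each agent adopts at most
one product, and with three products a pure Nash equilibrium need not
exist. We determine how far this restriction has to be relaxed for
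equilibria to exist in every network. We let each agent hold a bundle
from a given family that contains the single products and is closed
under subsets. He profits from the best product in his bundle, bears
any losses, and counts as an adopter of all the products he holds.

We prove that every network has a Nash equilibrium if and only if two
permitted bundles cover all the products. For every other family
deciding existence is NP-complete. In particular, $c$ products per
agent suffice for a market of $2c$ products, but not for one of $2c+1$.
The same holds for sincere equilibria, in which nobody holds a product
while passing over a better one.

For $n$ agents and any number $k$ of products, a sincere equilibrium
with bundles of size $\mathcal{O}(\log n)$ always exists, and this is
optimal up to a constant factor. Finding one is PPAD-hard even when
bundles of size $n^{1/3}$ are permitted. In contrast, a possibly
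insincere equilibrium with bundles of size at most $\log_2(n(k+1))$ can
be reached in polynomial time by launching the products in a suitable
order.
\end{abstract}

\section{Introduction}

\subsection{Background}

Threshold models, which go back to \cite{Gra78}, describe agents who
adopt a product once enough of their neighbours have done so. Apt and
Markakis \cite{AM11} extended them to several competing products.
Simon and Apt \cite{SA12} associated with each such network a strategic
game, so that the behaviour of the agents can be predicted by means of
pure Nash equilibria.

This approach has a sharp limit. With two products an equilibrium
always exists \cite{SA15}. With three products it may fail to exist, and
in general its existence is NP-complete to decide \cite{SA12}. The
positive results for more products in these papers restrict the
underlying graph, for example to a DAG or to a graph without source
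nodes.

\subsection{Motivation}

These games assume that an agent holds a single product. For many
network goods this is not so. People keep several messaging
applications or payment cards, and their friends benefit from all of
them. Such behaviour can restore stability. In the counterexample of
\cite{SA12} three agents on a cycle keep abandoning the product that the
next one wishes to share, and the chase ends as soon as one of them
keeps two products.

We ask whether this remedy works in general. Is a second product, or any
fixed number of them, enough in every network? More generally, budgets
or technical incompatibilities single out a family of permitted bundles.
Which families guarantee an equilibrium?

Our main result, Theorem~\ref{thm:main}, answers this question for all
families that contain the single products and are closed under subsets.
An equilibrium is guaranteed exactly when the products can be divided
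into two permitted bundles. So the only markets that are stable on every
network are those that can be organized as a contest of two platforms.

The counterexamples behind this theorem are large, and necessarily so.
In Section~\ref{sec:special} we show that for $n$ agents bundles of
logarithmic size suffice, whatever the number of products. There we
also treat agents who add up the values of their products. For them we
determine, up to a constant factor and for capacities that are not too
large, by how much their capacities must be raised to obtain an
equilibrium. In Section~\ref{sec:sched} we show how an equilibrium with
small bundles can be reached by an improvement path.

\subsection{Related work}

The contrast between two and three alternatives in games with positive
externalities was already found in \cite{KLW97}. Two ways around
non-existence have been studied for network games. One restricts the
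graph \cite{SA12,SA15,ASW22}, and the other accepts approximate best
responses \cite{AS14}. We keep arbitrary graphs and exact best
responses. Agents who adopt both of two products appear in
\cite{IKMW07,MS18}, where the subject is the spread of the products and
not the existence of equilibria.

Adjusting capacities to regain stability is an established idea in
market design \cite{Bud11,NV18}. The proof of Theorem~\ref{thm:upper}
follows the pattern, familiar since \cite{Sta69}, of finding an
equilibrium of a convexified market and then rounding it.

Our negative results use several ideas from graph theory. The
replacement step in Lemma~\ref{lem:frustrated} adapts Thomassen's
construction \cite{Tho85} of digraphs with large outdegree and no even
cycle. Theorem~\ref{thm:lower} refines the argument of Erd\H{o}s
\cite{Erd63} on domination in random tournaments. The reductions in
Theorem~\ref{thm:hard} concern a relaxed form of kernels of digraphs.
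Ordinary kernels are NP-hard to find \cite{Chv73}, and mixed equilibria
of the related public goods games are PPAD-hard to find
\cite{PP21,DH24}. As in \cite{DH24}, we reduce from the
\textsc{Pure-Circuit} problem of \cite{DFHM22}.

\section{Preliminaries}

\subsection{Strategic games}

In a \bfe{strategic game} each player $i \in \{1,\ldots,n\}$ has a set of
strategies and a payoff function $p_i$ defined on the \bfe{joint
strategies} $s=(s_1,\ldots,s_n)$. A joint strategy is a (pure) \bfe{Nash
equilibrium} if no player can raise his payoff by changing only his own
strategy. An \bfe{improvement path} is a maximal sequence of joint
strategies in which each step is such a profitable change.

\subsection{Social networks}

We use the model of \cite{AM11,SA12}. Let $\PP$ be a set of $k$
\bfe{products}. A \bfe{network} $\snet$ over $\PP$ consists of
\begin{itemize}
\item a directed graph without loops on a set $V=\{1,\ldots,n\}$ of
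  \bfe{agents}, with a weight $w_{ji}\in[0,1]$ on each edge $j\to i$,
\item a non-empty product set $P(i)\subseteq\PP$ for each agent $i$,
\item a \bfe{threshold} $\theta(i,t)\in(0,1]$ for each $i$ and
  $t\in P(i)$.
\end{itemize}
In any directed graph $N(i)$ is the set of \bfe{neighbours} of $i$, that
is, of nodes with an edge to $i$, and $N[i]:=N(i)\cup\{i\}$. We require
$\sum_{j\in N(i)}w_{ji}\le 1$. An agent without neighbours is a
\bfe{source}.

When $A$ is the set of agents who hold $t\in P(i)$, the \bfe{value} of
$t$ for $i$ is
\[
u_i(t,A):=
\begin{cases}
c_0 & \text{if $i$ is a source,}\\
\sum_{j\in N(i)\cap A}w_{ji}-\theta(i,t) & \text{otherwise,}
\end{cases}
\]
where $c_0>0$ is a constant. The value does not depend on whether
$i\in A$, and it weakly increases with $A$. The latter is the \bfe{join
the crowd} property. In complexity statements all numbers are rational.

\subsection{Social network games with bundles}

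A \bfe{bundle family} is a family $\FF$ of subsets of $\PP$ that contains
all singletons and is closed under subsets. We write $\FF_d$ for the
family of all sets of size at most $d$.

In the game $\GG(\snet,\FF)$ agent $i$ selects a bundle $s_i\in\FF$ with
$s_i\subseteq P(i)$. Put $u_i(t,s):=u_i(t,\{j\mid t\in s_j\})$. The payoff is
\[
p_i(s):=\max\bigl(\{0\}\cup\{u_i(t,s)\mid t\in s_i\}\bigr)
        +\sum_{t\in s_i}\min\{0,u_i(t,s)\}.
\]
The game $\GG(\snet,\FF_1)$ is the game of \cite{SA12}, with the empty
bundle as the null strategy.

The highest payoff available to an agent is always attained by a
singleton or by the empty bundle. Hence $s$ is a Nash equilibrium iff
for each $i$
\begin{enumerate}[(N1)]
\item no product in $s_i$ has a negative value, and
\item if some product in $P(i)$ has a positive value, then $s_i$ contains
  a product of maximum value.
\end{enumerate}
These conditions are weak, so our non-existence results for
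$\GG(\snet,\FF)$ apply to every way of evaluating bundles whose best
responses satisfy them. For the existence results we also consider a
stronger notion. A Nash equilibrium $s$ is \bfe{sincere} if
$u_i(t,s)\ge u_i(t',s)$ for all $i$, $t\in s_i$ and
$t'\in P(i)\setminus s_i$.

Sincere equilibria have a second description. Given positive integer
\bfe{capacities} $c_1,\ldots,c_n$, in the \bfe{additive game} agent $i$
selects at most $c_i$ products from $P(i)$ and receives the sum of their
values. Then $s$ is a sincere Nash equilibrium of $\GG(\snet,\FF_d)$ iff it
is a Nash equilibrium of the additive game for some capacities between
$1$ and $d$. For the `only if' part take $c_i=\max\{1,|s_i|\}$.

Our constructions use three kinds of agents.
\begin{itemize}
\item An \bfe{and-node} for $t$ has the product set $\{t\}$, $m$ incoming
  edges of weight $\frac1m$, and the threshold $1-\frac1{2m}$. For $m=0$ it
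  is a source. In a Nash equilibrium it holds $t$ iff all its neighbours do.
\item An \bfe{or-node} for $t$ is defined in the same way, with $m\ge1$ and
  the threshold $\frac1{2m}$. In a Nash equilibrium it holds $t$ iff some
  neighbour does.
\item A \bfe{chooser} has a list $j_1,\ldots,j_m$ of neighbours, where
  $P(j_l)=\{t_l\}$ and the products $t_l$ are distinct. Its product set is
  $\{t_1,\ldots,t_m\}$, the weights are $\frac1m$, and the threshold of $t_l$
  is $\frac1{m(l+1)}$. We say that $t_l$ is \bfe{offered} if $j_l$ holds it.
  The offered products have positive values that increase with $l$, and
  the others have negative values. So in a Nash equilibrium a chooser
  holds only offered products, and it holds the last offered one.
\end{itemize}

\section{Nash equilibria: general case}
\label{sec:general}

We begin with arbitrary bundle families. Here is our main result.

\begin{theorem}\label{thm:main}
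Fix a set $\PP$ of products and a bundle family $\FF$.
\begin{enumerate}[(i)]
\item If $\PP$ is the union of two members of $\FF$, then for every network
  $\snet$ over $\PP$ the game $\GG(\snet,\FF)$ has a sincere Nash equilibrium.
  One can be computed in polynomial time.
\item Otherwise for some network $\snet$ over $\PP$ the game
  $\GG(\snet,\FF)$ has no Nash equilibrium. Moreover, deciding whether for
  a given network $\snet$ this game has a (respectively, sincere) Nash
  equilibrium is NP-complete.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:size}
The game $\GG(\snet,\FF_c)$ has a (respectively, sincere) Nash equilibrium
for all networks $\snet$ over $k$ products iff $k\le 2c$.
\end{corollary}

For $c=1$ this is the boundary between two and three products established
in \cite{SA15}. The positive part extends the monotonicity argument used
for two products.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
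Partition $\PP$ into $\PP_1,\PP_2\in\FF$. Consider all tuples $s$ of sets
$s_i\subseteq P(i)$, permitted or not. Write $s\preceq s'$ if
$s_i\cap\PP_1\subseteq s'_i\cap\PP_1$ and
$s_i\cap\PP_2\supseteq s'_i\cap\PP_2$ for all $i$. For $l=1,2$ let
$m^l_i(s)$ be the maximum of $0$ and the values $u_i(t,s)$ with
$t\in P(i)\cap\PP_l$. Define
\begin{align*}
f(s)_i:={}&\{t\in P(i)\cap\PP_1\mid u_i(t,s)>m^2_i(s)\}\\
 &\cup\{t\in P(i)\cap\PP_2\mid u_i(t,s)>0,\ u_i(t,s)\ge m^1_i(s)\}.
\end{align*}
When $s$ increases in the order $\preceq$, the values of the products in
$\PP_1$ weakly rise and those in $\PP_2$ weakly fall. So $f$ is monotone,
and iterating it from the least tuple yields a fixed point $s$ in at most
$nk$ steps.

Consider an agent $i$. If $m^1_i(s)>m^2_i(s)$, then $s_i\subseteq\PP_1$,
and $s_i$ consists of all his products of value above $m^2_i(s)$. Otherwise
$s_i\subseteq\PP_2$. In that case the products in $s_i$ have positive values
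that are at least $m^1_i(s)$, all the others have values at most $m^1_i(s)$,
and $s_i$ contains a best product if $m^2_i(s)>0$. In both cases $s_i\in\FF$,
and (N1), (N2) and sincerity hold.
\end{proof}

For the negative part we have to force some agent to hold a forbidden
bundle, although each agent is content with his best product alone. We
first isolate the combinatorial source of instability.

Let $\HH$ be a family of non-empty subsets of $\PP$. We call $\HH$
\bfe{unavoidable} if for every $L\subseteq\PP$ one of the sets $L$ and
$\PP\setminus L$ contains a member of $\HH$. An \bfe{$\HH$-system} is a finite
directed graph without loops in which each node $v$ has a label
$\ell(v)\in\PP$, such that the labels on $N[v]$ are distinct and form a
member of $\HH$. This member is denoted by $\type(v)$. The system is
\bfe{frustrated} if in every colouring of its nodes with two colours some
set $N[v]$ is monochromatic.

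\begin{example}\rm
The family of the two-element subsets of $\{t_1,t_2,t_3\}$ is unavoidable. A
directed triangle labelled by these three products is a frustrated system
for it. This triangle underlies the counterexample of \cite{SA12}.
\hfill$\Box$
\end{example}

\begin{lemma}\label{lem:frustrated}
For every unavoidable family $\HH$ there is a frustrated $\HH$-system.
\end{lemma}

\begin{proof}
We use induction on the number of non-empty subsets of $\PP$ outside $\HH$.
If $\HH$ contains a singleton $\{t\}$, a single node labelled $t$ is a
frustrated system. This covers the base case.

Suppose that $\HH$ contains no singleton. Take a maximal set
$L\subseteq\PP$ that contains no member of $\HH$. Then $\PP\setminus L$
contains some $E\in\HH$. By maximality, for each $z\in E$ there is
$E_z\in\HH$ with $z\in E_z\subseteq L\cup\{z\}$. The set
\[
L':=\bigcup_{z\in E}(E_z\setminus\{z\})
\]
is a non-empty subset of $L$, so $L'\notin\HH$. By the induction hypothesis
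there is a frustrated $(\HH\cup\{L'\})$-system $D$.

We now replace each node $v$ of type $L'$. Below $N_D$ refers to the graph
$D$ before any replacement. Choose $y\in E$ with $\ell(v)\in E_y$.
\begin{itemize}
\item For each $z\in E\setminus\{y\}$ add a node $v_z$ labelled $z$. Its
  neighbours are the nodes of $N_D[v]$ with labels in $E_z$.
\item Add a node $v_y$ labelled $y$. Its neighbours are these nodes $v_z$.
\item Let the neighbours of $v$ be $v_y$ and the nodes of $N_D(v)$ with
  labels in $E_y$.
\end{itemize}
The types of $v_z$, $v_y$ and $v$ are $E_z$, $E$ and $E_y$, so we obtain an
$\HH$-system.

Colour its nodes red and blue. For some node $v$ of $D$ the set $N_D[v]$ is
monochromatic, say red. If $v$ was not replaced we are done, so suppose that
it was. If some $v_z$ with $z\ne y$ is red, then $N[v_z]$ is red. If all these
nodes are blue and $v_y$ is blue, then $N[v_y]$ is blue. In the remaining
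case $v_y$ is red, and then $N[v]$ is red.
\end{proof}

Let us explain how the lemma will be used. Each node $v$ of a system is
represented by a group of agents to whom the product $\ell(v)$ is offered.
These agents prefer the labels of the neighbours of $v$, which can be offered
to them only when the neighbouring groups hold them. Frustration forces some
group to keep $\ell(v)$ while all neighbouring groups keep their labels. So all
agents of this group have spent part of their bundles on $\ell(v)$. Inside
the group we place nodes of further systems, and we continue until a
forbidden bundle has been assembled.

\begin{lemma}\label{lem:noNE}
If $\PP$ is not the union of two members of $\FF$, then for some network
$\snet_0$ over $\PP$ the game $\GG(\snet_0,\FF)$ has no Nash equilibrium.
\end{lemma}

\begin{proof}
By assumption the family $\HH_0$ of the subsets of $\PP$ that are not in $\FF$
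is unavoidable.

\medskip\noindent\emph{The sites.}
We construct a finite forest whose nodes we call \emph{sites}. Each site $g$
has a set $M(g)\subseteq\PP$. For each $M\in\HH_0$ there is a root $g_M$ with
$M(g_M)=M$.

The other sites are created by a recursive procedure. Its input is a family
$\HH\supseteq\HH_0$ of non-empty sets, together with a site $g_M$ satisfying
$M(g_M)=M$ for each $M\in\HH$. The first call uses $\HH_0$ and the roots.
\begin{enumerate}[1.]
\item The minimal members of $\HH$ form an unavoidable family. Take a fresh
  frustrated system for them, using Lemma~\ref{lem:frustrated}.
\item Make each node $v$ of this system a site with the parent $g_{\type(v)}$,
  and put $M(v):=\type(v)\setminus\{\ell(v)\}$. The site keeps its label
  $\ell(v)$. We call its neighbours in the system its \emph{inputs}.
\item For each such $v$ with $M(v)\ne\emptyset$ make a separate recursive call
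  with the family $\HH\cup\{M(v)\}$, the same sites $g_M$ for $M\in\HH$, and
  $g_{M(v)}:=v$.
\end{enumerate}
Since $\type(v)$ is minimal in $\HH$, we have $M(v)\notin\HH$. So the recursion
has depth at most $2^k$.

Along each branch of the forest the sets $M(g)$ shrink by one label at a time.
This has two consequences.
\begin{enumerate}[(S1)]
\item If $h$ is a proper ancestor of $g$ and is not a root, then
  $\ell(g)\in M(h)$. So $h$ has exactly one input labelled $\ell(g)$, which we
  denote by $h[g]$.
\item The labels on the path from a root to a site $g$ are distinct. If
  $M(g)=\emptyset$, they form a member of $\HH_0$.
\end{enumerate}

\noindent\emph{The network.}
For each site $g$ that is not a root, $\snet_0$ has three agents.
\begin{itemize}
\item The \emph{entry} $e_g$ is an and-node for $\ell(g)$. Its neighbours are
  the agents $o_{h[g]}$, where $h$ ranges over the proper ancestors of $g$
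  other than the root.
\item The agent $a_g$ is a chooser with the list $e_{g_1},\ldots,e_{g_m}$, where
  $g_1,\ldots,g_m=g$ is the path that leads to $g$ from a child of a root.
\item The \emph{output} $o_g$ is an and-node for $\ell(g)$. Its neighbours are
  the agents $a_f$, where $f$ ranges over $g$ and all its descendants.
\end{itemize}

\noindent\emph{There is no equilibrium.}
Suppose that $s$ is a Nash equilibrium of $\GG(\snet_0,\FF)$. Call a site $g$
other than a root \emph{active} if $o_g$ holds $\ell(g)$. Call a site \emph{full}
if it is a root, or if its parent is full and the site and all its inputs are
active.

We claim that a call in which all the sites $g_M$ are full creates a full site.
Colour the nodes of its system according to whether they are active. For some
node $v$, either $v$ and all its inputs are active, or none of them is. In the
first case $v$ is full.

We show that the second case is impossible. All proper ancestors of $v$ are
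full, so all their inputs are active. Hence $e_v$ holds $\ell(v)$. If $g$ is a
proper descendant of $v$, then $v[g]$ is not active, so $e_g$ holds nothing.
Consequently, when $f$ is $v$ or a descendant of $v$, the last product offered
to $a_f$ is $\ell(v)$. All these agents therefore hold $\ell(v)$, and so does
$o_v$. Thus $v$ is active, a contradiction. This proves the claim.

The claim applies to the first call. Whenever it yields a full site $v$ with
$M(v)\ne\emptyset$, it also applies to the recursive call made for $v$. So we
eventually obtain a full site $g$ with $M(g)=\emptyset$. All the sites
$g_1,\ldots,g_m$ on the path to $g$ are active, and $a_g$ is a neighbour of each
$o_{g_l}$. Hence $a_g$ holds all the products $\ell(g_1),\ldots,\ell(g_m)$. By (S2)
they form a set that is not in $\FF$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
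The first statement is Lemma~\ref{lem:noNE}. Both decision problems are in NP,
since (N1), (N2) and sincerity are easy to check. For hardness we reduce from
3-SAT.

Take a minimal set $M\notin\FF$ and a product $t_1\in M$. Both $\{t_1\}$ and
$M\setminus\{t_1\}$ are non-empty members of $\FF$. Given a formula, introduce
for each variable $x$ a source $q_x$ with the product set $M$. For each product
$y\notin M$ add the following agents.
\begin{itemize}
\item For each $x$ and each $t\in M$ add a chooser whose list consists of a
  source for $y$, followed by an and-node for $t$ with the single neighbour
  $q_x$. In an equilibrium this chooser holds $y$ whenever $q_x$ does not hold
  $t$.
\item Say that the literal $x$ is \emph{$y$-refuted} if the chooser for $x$ and
  $t_1$ holds $y$. Say that $\neg x$ is \emph{$y$-refuted} if the chooser for $x$
  and some $t\ne t_1$ holds $y$. Add an acyclic circuit of and-nodes and or-nodes
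  for $y$ whose last node $z_y$ holds $y$ iff all literals of some clause are
  $y$-refuted.
\end{itemize}
Finally, add a copy of $\snet_0$ in which each source for a product $y\notin M$
is turned into an and-node with the single neighbour $z_y$. As $\FF$ is fixed,
the construction takes polynomial time.

Suppose that the formula is unsatisfiable and that there is a Nash equilibrium.
Each $q_x$ misses a product from $M$. So for each $y\notin M$ and each $x$, at
least one of the literals $x$ and $\neg x$ is $y$-refuted. Make one such literal
false for each variable. This assignment falsifies a clause, so $z_y$ holds $y$.
Thus all former sources of $\snet_0$ hold their products, and we obtain a Nash
equilibrium of $\GG(\snet_0,\FF)$. This is impossible.

Suppose now that a satisfying assignment is given. Let $q_x$ hold $\{t_1\}$ if
$x$ is true and $M\setminus\{t_1\}$ otherwise. Outside the copy of $\snet_0$ let
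each chooser hold only the last offered product, and let the and-nodes and
or-nodes play their best responses. Then exactly the false literals are
$y$-refuted, so no $z_y$ holds $y$. In the copy of $\snet_0$ let nobody hold a
product outside $M$. All these products then have negative values there. For the
products in $M$ apply the proof of part (i) to the bundles $\{t_1\}$ and
$M\setminus\{t_1\}$; that proof also allows empty product sets. The result is a
sincere Nash equilibrium.
\end{proof}

\section{Nash equilibria: bundles of limited size}
\label{sec:special}

By Corollary~\ref{cor:size} the bundle size needed for $k$ products is
$\lceil k/2\rceil$. We now ask what is needed for $n$ agents, when the number of
products is arbitrary. We state the answer for the additive games.

\begin{theorem}\label{thm:upper}
Consider a network with $n$ agents and capacities $c_1,\ldots,c_n$, and let
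$\lambda:=\ln(3n)$. The additive game has a Nash equilibrium for some capacities
$c'_i$ with
\[
c_i\le c'_i\le c_i+5\sqrt{c_i\lambda}+5\lambda .
\]
In particular, $\GG(\snet,\FF_d)$ has a sincere Nash equilibrium whenever
$d\ge 11\ln(3n)$.
\end{theorem}

The idea is to give each agent a cutoff and let him hold the products whose
values exceed it. Once the cutoffs are fixed the products no longer interact, so
we can randomize over them independently without disturbing any best response.

\begin{proof}
Let $R>0$ exceed all possible values. For $r\in[0,R]^n$ and $t\in\PP$ let
$\EE_t(r)$ be the family of the sets $A\subseteq\{i\mid t\in P(i)\}$ such that
\[
u_i(t,A)\ge r_i \ \text{ for } i\in A,\qquad
u_i(t,A)\le r_i \ \text{ for } i\notin A \text{ with } t\in P(i).
\]
This family is non-empty. Indeed, start with $A=\emptyset$ and keep adding agents
with $u_i(t,A)>r_i$. By the join the crowd property the final set is in $\EE_t(r)$.

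Let $D(r)\subseteq[0,k]^n$ be the Minkowski sum, over all $t$, of the convex hulls
of the indicator vectors of the members of $\EE_t(r)$. A set outside $\EE_t(r)$
violates one of finitely many weak inequalities, so $\EE_t(r')\subseteq\EE_t(r)$
for all $r'$ close to $r$. Hence $D$ has a closed graph. Its values are non-empty
and convex.

Put $b_i:=(\sqrt{c_i}+\sqrt{2\lambda})^2$, and let $\pi$ truncate each coordinate
to $[0,R]$. By Kakutani's theorem the correspondence
\[
(r,x)\mapsto\{\pi(r+x-b)\}\times D(r)
\]
on $[0,R]^n\times[0,k]^n$ has a fixed point $(r,x)$. If $r_i=R$, then $x_i=0<b_i$,
which contradicts $r=\pi(r+x-b)$. So $r_i<R$ for all $i$. It follows that
$x_i\le b_i$, with equality when $r_i>0$.

As $x\in D(r)$, we can choose independent random sets $A_t\in\EE_t(r)$ such that
the bundle $s_i:=\{t\mid i\in A_t\}$ has expected size $x_i$ for each $i$. Each
$|s_i|$ is a sum of independent Bernoulli variables. By Bernstein's inequality,
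with probability at least $1-e^{-\lambda}$,
\[
|s_i|\le b_i+\sqrt{2b_i\lambda}+\lambda=c_i+3\sqrt{2c_i\lambda}+5\lambda .
\]
If $r_i>0$, then by the Chernoff bound, with probability at least $1-e^{-\lambda}$,
\[
|s_i|\ge b_i-\sqrt{2b_i\lambda}=\sqrt{b_ic_i}\ge c_i .
\]
Since $2ne^{-\lambda}<1$, some outcome $s$ satisfies all these inequalities.

Put $c'_i:=\max\{c_i,|s_i|\}$. The products held by $i$ have values at least $r_i$,
and his other products have values at most $r_i$. Moreover, either $r_i=0$ or
$|s_i|=c'_i$. So $s_i$ is a best response under the capacity $c'_i$. The last
statement is the case $c_i=1$.
\end{proof}

Both terms in this bound are needed.

\begin{theorem}\label{thm:lower}
For all sufficiently large $m$ and all integers $1\le c\le m^{1/3}$ there is a
network with $3m$ agents whose additive game has no Nash equilibrium for any
capacities between $c$ and $c+\frac1{40}(\sqrt{c\ln m}+\ln m)$.
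\end{theorem}

To prove it we encode directed graphs by networks. Let $1\le c\le d$. A
\bfe{$(c,d)$-kernel} of a directed graph without loops is a set $X$ of nodes such
that each node outside $X$ has at least $c$ neighbours in $X$, and each node in $X$
has fewer than $d$ neighbours in $X$.

\begin{lemma}\label{lem:kernel}
From a directed graph $H$ with $m$ nodes and no loops one can construct in
polynomial time a network $\snet_H$ with $3m$ agents such that
\begin{enumerate}[(i)]
\item each Nash equilibrium of its additive game with capacities between $c$ and
  $d$ yields a $(c,d)$-kernel of $H$,
\item each $(1,1)$-kernel of $H$ yields a Nash equilibrium of $\GG(\snet_H,\FF_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each node $v$ take a product $t_v$, a source $e_v$ for $t_v$, a chooser $a_v$,
and an and-node $o_v$ for $t_v$ with the single neighbour $a_v$. The list of $a_v$
consists of $e_v$ followed by the agents $o_u$ with $u\in N(v)$.

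Given an equilibrium, let $X$ be the set of the nodes $v$ such that $a_v$ holds
$t_v$. Then $a_v$ is offered $t_v$ and exactly $|N(v)\cap X|$ better products. So
$v\in X$ iff $|N(v)\cap X|$ is smaller than the capacity of $a_v$. This proves (i).
For (ii), given $X$, let each source hold its product, let $o_v$ hold $t_v$ iff
$v\in X$, and let each chooser hold the last offered product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma:=\frac1{40}$, $\Delta:=\lfloor\gamma(\sqrt{c\ln m}+\ln m)\rfloor$ and
$d:=c+\Delta$. For large $m$ we have $d\le 2m^{1/3}$. By Lemma~\ref{lem:kernel} it
suffices to find a tournament on $m$ nodes without a $(c,d)$-kernel.

Counting the edges inside a $(c,d)$-kernel $X$ of a tournament gives $|X|\le 2d-1$.
Fix a set $X$ that satisfies this bound and orient all edges at random. The nodes
outside $X$ have fewer than $c$ neighbours in $X$ independently, each with
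probability at least $p:=\Pr(B\le c-1)$, where $B$ is binomial with the parameters
$2d-1$ and $\frac12$. So a $(c,d)$-kernel exists with probability at most
\begin{equation}\label{eq:union}
m^{2d}e^{-p(m-2d)} .
\end{equation}

We claim that $p\ge m^{-1/5}/(2d)$. If $c<\gamma\ln m$, then $d\le3\gamma\ln m$ and
$p\ge4^{-d}\ge m^{-1/5}$. Otherwise $\Delta\le2\sqrt{\gamma c\ln m}$, and
\[
\frac{\Pr(B=c-1)}{\Pr(B=d-1)}=\prod_{j=0}^{\Delta-1}\frac{c+j}{d+1+j}
\ge e^{-\Delta(\Delta+1)/c}\ge e^{-2\Delta^2/c}\ge m^{-1/5}.
\]
Since $d-1$ is a most likely value of $B$, we have $\Pr(B=d-1)\ge\frac1{2d}$, and the
claim follows.

Thus for large $m$ we have $p(m-2d)\ge m^{7/15}/8>2d\ln m$, so \eqref{eq:union} is
less than $1$.
\end{proof}

Next we consider the complexity of sincere equilibria. Below the logarithmic
threshold their existence is hard to decide. Above it they exist, but they remain
hard to find.

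\begin{theorem}\label{thm:hard}
Let $n$ denote the number of agents, and let the set of products be part of the
input.
\begin{enumerate}[(i)]
\item It is NP-hard to distinguish the networks $\snet$ for which $\GG(\snet,\FF_1)$
  has a Nash equilibrium from those that have no sincere Nash equilibrium with
  bundles of size at most $\frac1{12}\log_2n$.
\item It is PPAD-hard to find a sincere Nash equilibrium with bundles of size at
  most $n^{1/3}$. (For large $n$ one exists by Theorem~\ref{thm:upper}.)
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we construct a graph $H$ and apply Lemma~\ref{lem:kernel}. A
\emph{block} is a set of $d$ nodes. We say that a set \emph{reads} a set $Y$ if each of
its nodes has an edge from each node of $Y$. Every $(1,d)$-kernel $X$ obeys two
rules. A node without neighbours in $X$ is in $X$, and a node with $d$ or more
neighbours in $X$ is not.

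\medskip\noindent
(i) Take a 3-CNF formula of length $m$, where $m$ is large, and put
$d:=\lfloor\frac15\log_2m\rfloor$. Graham and Spencer \cite{GS71} proved that if
$q\equiv3\pmod4$ is a prime and $q>j^22^{2j-2}$, then for any $j$ nodes of the Paley
tournament of order $q$ some node has edges to all of them. For large $m$ there is a
prime $q\equiv 3\pmod 4$ between $m$ and $2m$, and it satisfies this inequality for
$j=2d-1$. The resulting tournament $T$ has no $(1,d)$-kernel, since such a kernel would
have at most $2d-1$ nodes.

For each literal $l$ take a block $A_l$, and let the blocks of opposite literals read
each other. For each clause $l_1\vee l_2\vee l_3$ and each triple in
$A_{l_1}\times A_{l_2}\times A_{l_3}$ take a clause block that reads the nodes of this
triple. Add a node $z$ that reads all clause blocks, and a copy of $T$ that in addition
to its own edges reads $z$. For large $m$ we have $n\le m^2$, and so
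$\frac1{12}\log_2n\le d$.

If the formula is satisfiable, then $z$ and the blocks of the true literals form a
$(1,1)$-kernel. Conversely, let $X$ be a $(1,d)$-kernel. Make $x$ true iff
$A_x\subseteq X$. Then the block of each false literal has a node outside $X$. If some
clause were false, one of its blocks would be contained in $X$, and hence $z\notin X$.
But then $X\cap T$ would be a $(1,d)$-kernel of $T$. So the formula is satisfiable.

\medskip\noindent
(ii) An instance of \textsc{Pure-Circuit} has $m$ variables, each of which is an output
of exactly one gate. Each gate involves three distinct variables. One has to assign
values from $\{0,1,\bot\}$ so that all gates are satisfied. A NOR gate has two inputs and
one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A
PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and if
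the input is in $\{0,1\}$ then both outputs must equal it. This problem is PPAD-complete
\cite{DFHM22}.

Put $d:=9m$. Represent each variable $u$ by a set $B_u$ consisting of $d$ blocks. Given a
$(1,d)$-kernel $X$, assign to $u$ the value $1$ if $B_u\subseteq X$, the value $0$ if
$B_u\cap X=\emptyset$, and $\bot$ otherwise.

For a NOR gate let the set of the output read the sets of both inputs. The two rules show
that the gate is satisfied.

For a PURIFY gate with the input $u$ and the outputs $v,w$, add a block $C$ that reads $B_u$,
and let $B_v$ read $C$. Further, for each block $\beta$ of $B_u$ add a block $C_\beta$ that
reads $\beta$, and let $B_w$ read all the blocks $C_\beta$. By the two rules a value $0$ or $1$
of $u$ is copied to both outputs. If $|B_u\cap X|\ge d$, then $C\cap X=\emptyset$, so $v$ has
the value $1$. Otherwise some block $\beta$ is disjoint from $X$. Then $C_\beta\subseteq X$, so
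$w$ has the value $0$. Hence this gate is satisfied as well.

The graph has at most $3md^2$ nodes, so $n\le9md^2=d^3$. Thus each sincere equilibrium with
bundles of size at most $n^{1/3}$ yields a $(1,d)$-kernel, and so a solution of the instance.
\end{proof}

\section{Reaching an equilibrium}
\label{sec:sched}

Without sincerity, equilibria with small bundles are easy to find, and they arise from a
natural process. All agents start with empty bundles and the products are introduced one at a
time. The \bfe{launch} of a product $t$ proceeds as follows. As long as some agent can raise his
payoff by adding $t$ to his bundle, one such agent does so. Nobody discards a product.

\begin{theorem}\label{thm:launch}
Consider a network $\snet$ with $n$ agents and $k$ products, and let
$d:=\lfloor\log_2(n(k+1))\rfloor$. One can compute in polynomial time an order of the products
such that launching them in this order yields an improvement path in $\GG(\snet,\FF_d)$ that ends
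in a Nash equilibrium after at most $nd$ steps.
\end{theorem}

\begin{proof}
We first disregard the limit $d$. Payoffs never decrease during the process, and the values of a
product do not change after its launch. At the end of the launch of $t$ its value for each agent
is at most his payoff, and it is positive for those who hold $t$. So for every order the final
joint strategy satisfies (N1) and (N2). It remains to keep the bundles small.

Let $b=(b_1,\ldots,b_n)$ be the payoffs between two launches. If $t$ is launched next, its adopters
form the least set $A$ that contains every agent $i$ with $t\in P(i)$ and $u_i(t,A)>b_i$. Denote
this set by $A_t(b)$, and put $v_i(t,b):=u_i(t,A_t(b))$. Then $i\in A_t(b)$ iff $v_i(t,b)>b_i$. By
the join the crowd property $A_t(b)$ and $v_i(t,b)$ weakly decrease when $b$ increases.

Let $Q$ be the set of the products not yet launched, and put
\[
Q_i:=\{t\in Q\mid i\in A_t(b)\},\qquad \Phi_i:=2^{|s_i|}(|Q_i|+1).
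\]
Consider the launch of a product $t\in Q$. If $t\notin Q_i$, then $s_i$ stays the same and $Q_i$
cannot grow, so $\Phi_i$ does not increase. Now list $Q_i$ in non-increasing order of
$v_i(\cdot,b)$ and suppose that $t$ is its $j$th element. The payoff of $i$ becomes $v_i(t,b)$, so
only the first $j-1$ elements can remain in $Q_i$. The new value of $\Phi_i$ is then at most
$2^{|s_i|+1}j$. The average of this bound over $j=1,\ldots,|Q_i|$ equals $\Phi_i$.

Hence, averaged over all $t\in Q$, the sum $\sum_i\Phi_i$ does not increase. By trying all $t\in Q$
we find a launch that does not increase it. Initially the sum is at most $n(k+1)$, so
$2^{|s_i|}\le n(k+1)$ for all $i$ throughout the process. Each step adds one product to one bundle,
so there are at most $nd$ steps.
\end{proof}

\section{Concluding remarks}

We determined which bundles the agents must be allowed to hold for social network games to have
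pure Nash equilibria on all graphs. The table lists our results on the bundle size that guarantees
an equilibrium, for $k$ products and $n$ agents.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Nash equilibrium & sincere Nash equilibrium\\
\hline
in terms of $k$ & exactly $\lceil k/2\rceil$ & exactly $\lceil k/2\rceil$\\
in terms of $n$ & $\mathcal{O}(\log n)$ & $\Theta(\log n)$\\
finding one & polynomial time for & PPAD-hard for\\
 & size $\log_2(n(k+1))$ & size $n^{1/3}$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:main} also settles restrictions of other kinds. Suppose that certain pairs of
products are incompatible and that all bundles without such a pair are permitted. Then an
equilibrium is guaranteed iff the incompatibility graph is bipartite. If the products have prices
and all agents have the same budget, which covers any single product, then an equilibrium is
guaranteed iff the products can be divided into two affordable bundles.

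The proofs of Theorems~\ref{thm:main}(i), \ref{thm:upper} and~\ref{thm:launch} use only the join
the crowd property. So the existence statements hold for arbitrary values $u_i(t,A)$ that weakly
increase with the set of the other holders. The negative results hold already in the threshold
model.

One gap remains. For Nash equilibria that need not be sincere we have not determined the required
bundle size in terms of $n$. Each replacement round in Lemma~\ref{lem:frustrated} multiplies the
size of a system by at most $k+1$, so the network of Lemma~\ref{lem:noNE} has at most
$2^{2^{\mathcal{O}(k)}}$ agents. This gives a lower bound of order $\log\log n$, against the upper
bound of order $\log n$. It would also be interesting to know which bundle families guarantee that
an equilibrium can be reached from every initial joint strategy.

\end{document}
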